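# Fast exact samplers for Bayesian Gaussian process regression without a nugget

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior simulation for a Gaussian process (GP) with $n$ inputs is usually accelerated by approximating the covariance matrix. Moran and Wheeler bounded the Kullback–Leibler (KL) divergence incurred by an $\mathcal O(n\log^2 n)$ hierarchical matrix sampler for the one-dimensional squared exponential GP. Their constants depend on the smallest eigenvalue of the covariance matrix, which decays super-exponentially for this kernel unless a nugget is added. We remove both this dependence and the error itself. For arbitrary distinct inputs on the line and any length-scale, we draw exactly from the nugget-free posterior in an expected $\mathcal O(n\log^2 n)$ real arithmetic operations when the signal-to-noise ratio and the standardized responses are polynomially bounded. In general these two quantities enter only through their logarithms. A version with deterministic cost attains KL divergence $\epsilon$ in $\mathcal O(n\log^2(n/\epsilon))$ operations. The main tool is a fast square root of the covariance matrix with small relative error in every direction. We also show that hierarchical off-diagonal compression cannot achieve this: on a fixed interval, bounded KL divergence requires off-diagonal rank $n/2-\mathcal O(\sqrt n)$.

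## 1 Introduction

A Bayesian model with a Gaussian process component typically needs a new draw of the latent function at every iteration of its sampler. With $n$ inputs, the textbook draw takes $\mathcal O(n^3)$ operations. Faster methods change the distribution being sampled, and one would like to know how much fidelity must be given up.

For special kernels or designs, little or none is lost. Circulant embedding is exact on regular grids when the embedding is nonnegative definite [2]. State space methods are exact on the line for half-integer Matérn kernels [3]. Sparse inverse Cholesky factors attain small KL divergence in near-linear time for Green's functions of elliptic operators on well-spread designs [4]. These results do not cover the squared exponential kernel at irregular inputs.

Moran and Wheeler [1] treat this case using hierarchical off-diagonal low rank (HODLR) matrices [5]. They approximate the prior covariance $K$ and the matrix $M=\tau K+\mathbf I$ entrywise to within $\varepsilon$, where $\tau$ is the noise precision. Their main result (Theorem 4.2 of [1]) compares the true posterior $\mathcal P$ with the resulting approximation $\mathcal Q$:
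$$\mathcal D_{KL}(\mathcal P\|\mathcal Q)\le c_1n^2\varepsilon+c_2n^{5/2}\varepsilon+c_3n^3\varepsilon^2.\tag{1}$$
The constants depend on the conditioning of $K$ and $M$, and the proof assumes $\varepsilon<\lambda_{\min}(K)/n^2$. The stated cost of $\mathcal O(n\log^2n)$ treats the off-diagonal ranks as constants. On a fixed interval, however, $\lambda_{\min}(K)\le e^{-(1-o(1))n\log n}$ for every design. The implementation in [1] adds a nugget to $K$, which changes the target distribution.

We show that the left side of (1) can be made **zero at the same order of cost**, in expectation, with no nugget and no assumption on the spacing of the inputs or on the length-scale (Theorem 4.4). To our knowledge, no near-linear sampler with even bounded KL divergence from this posterior was previously known for arbitrary inputs. We also prove that the HODLR format needs order $n^2$ storage to reach bounded divergence (Theorem 3.1), so the improvement cannot come from a sharper analysis of the earlier algorithm.

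Our construction divides the line into cells whose lengths adapt to the inputs. On a cell of length $\ell$, an error of size $e^{-C\ell^2}$ on a complex disc is small *relative to $K$*, however close together the inputs are. Polynomials of degree $\mathcal O(\ell^2)$ achieve this accuracy, and their degrees have near-linear sum. Fast polynomial arithmetic then gives a fast square root of $K$.

Section 2 sets out the model and reviews related guarantees. Section 3 gives the lower bound and the new covariance approximation. Section 4 contains the samplers and the main theorem, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Gaussian process models

### 2.1 Gaussian process regression

Let $x_1,\dots,x_n\in\mathbb R$ be distinct, with $n\ge2$, and suppose
$$y_i=f(x_i)+e_i,\qquad e_i\sim\mathrm N(0,\tau_i^{-1})\ \text{independently}.$$
The prior on $f$ is a centered GP with kernel $k(x,x')=\sigma_f^2\exp\{-\rho(x-x')^2\}$. We allow $\tau_i=0$, meaning that nothing is observed at $x_i$. Write
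$$K=[k(x_i,x_j)],\qquad T=\operatorname{diag}(\tau_i^{1/2}),\qquad M=\mathbf I+TKT.$$
The posterior of $\mathbf f=(f(x_i))_{i\le n}$ is $\mathcal P=\mathrm N(\mu_f,\Sigma_f)$, where
$$\mu_f=KTM^{-1}T\mathbf y,\qquad \Sigma_f=K-KTM^{-1}TK.$$
The setting of (1) is $\tau_i\equiv\tau$. Our costs are expressed through
$$\chi=1+\operatorname{tr}(TKT)\ge\|M\|_2,\qquad \Lambda=\log\{n\chi(1+\|T\mathbf y\|)\}.$$
Since $\chi=1+\sigma_f^2\sum_i\tau_i$, neither quantity depends on the inputs or on $\rho$.

Rescaling $x$, $f$ and $\mathbf y$ leaves $M$, $T\mathbf y$ and all divergences unchanged. We therefore work in standard units, $k(x,x')=e^{-(x-x')^2/2}$. For complex $z,z'$,
$$k(z,z')=\sum_{j\ge0}\phi_j(z)\phi_j(z')=\int_{\mathbb R}g(z-s)g(z'-s)\,ds,\tag{2}$$
where $\phi_j(z)=e^{-z^2/2}z^j/\sqrt{j!}$ and $g(z)=(2/\pi)^{1/4}e^{-z^2}$.

We count operations in exact real arithmetic. Arithmetic, comparisons, square roots, $\exp$, $\log$, $\cos$, and uniform or standard normal variates each have unit cost. No rounding operation is used.

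### 2.2 Bayesian approximation methods

Spectral guarantees for random and quadrature features [7, 8, 9] are formulated for $K$ plus a ridge, and their complexity depends on that ridge. Similarly, the total variation guarantees of [10] concern noisy prior draws. The pathwise sampler of [14] has guarantees in Wasserstein distance, which does not control KL divergence.

Other methods do control a posterior KL divergence. Examples are sparse variational inference [11], the banded approximation of Kassi, Stankewitz and Szabó [12], and the conditioning on linear summaries of Arora and Geoga [13]. The bounds in [11, 12] do not involve $\lambda_{\min}(K)$. However, all three approximations retain the exact prior covariance and modify only the update. A joint draw of $\mathbf f$ therefore still needs a square root of a dense $n\times n$ matrix.

The ill-conditioning of the squared exponential kernel is reviewed in [6]. The RBF-QR method [15, 16] handles it without a nugget by expanding in a basis such as $(\phi_j)$, at cubic cost.

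Our factor combines a process convolution [17] with the Taylor form of the fast Gauss transform [18, 19]. The principle that $m$ clustered points have a range of influence of order $\sqrt m$ appears in work on multiple interpolation in Fock space [20] and on sparse Fourier functions [8]. The new ingredients here are the adaptive partition and the relative error estimate that holds uniformly over designs.

## 3 Covariance approximation with relative error

We measure the accuracy of a symmetric matrix $\tilde K$ by
$$\operatorname{rel}(\tilde K)=\|K^{-1/2}\tilde KK^{-1/2}-\mathbf I\|_F.$$

### 3.1 Hierarchical matrices

Suppose the inputs lie in $[-R,R]$. Keeping $n-1$ terms of the series in (2) gives a singular matrix, and the remainder has trace at most $nR^{2(n-1)}/(n-1)!$. This number bounds $\lambda_{\min}(K)$, so (1) requires an extremely small tolerance. The next result shows that the difficulty lies in the matrix format itself.

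**Theorem 3.1.** Let $n$ be even, and let the inputs lie in $[-R,R]$ with $R\le\sqrt n/20$. Split them in any way into two halves. Let $q\ge44R\sqrt n+\log_2(16\chi)$ be an integer. If $\mathcal Q$ is Gaussian and its cross-covariance between the halves has rank at most $n/2-2q$, then
$$\mathcal D_{KL}(\mathcal P\|\mathcal Q)\ge q^2/3.$$

The sampler of [1] has covariance $\tau^{-1}(\mathbf I-\tilde M^{-1})$ with $\tilde M=\tau\tilde K+\mathbf I$. By block inversion, its top-level off-diagonal block has the same rank as that of $\tilde K$. For fixed $R$ and $\tau$, bounded divergence thus requires rank $n/2-\mathcal O(\sqrt n)$. Rank at most $n/4$ gives divergence at least $n^2/200$ for large $n$. Adding a nugget to $\tilde K$ does not affect this conclusion.

### 3.2 Cells adapted to the inputs

For a compact interval $J$, let $\ell_J$ be its length, $c_J$ its midpoint, and $\mathbb D_J\subset\mathbb C$ the closed disc with diameter $J$. Call $J$ *occupied* if it contains an input.

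**Lemma 3.2.** Let $B\ge1$ and $L\ge\max(1,\log n)$. In $\mathcal O(nL^2)$ operations one can construct $\mathcal O(n)$ compact intervals with disjoint interiors, called *cells*, such that every input is interior to a cell and the following hold.

(a) Every cell has $\ell_J\ge2\sqrt L$. Moreover $\sum_J\ell_J^2=\mathcal O(nL)$ and $\sum_J\ell_J^2\log^2\ell_J=\mathcal O(nL^2)$.

(b) Every cell satisfies $\sum_{i=1}^n(\ell_J+|x_i-c_J|)^{-2}\le1/16$.

(c) Each endpoint $t$ of a cell $J$ satisfies
$$\prod_{i:\,|x_i-c_J|\le\ell_J}\min\{1,|t-x_i|/\ell_J\}\ge e^{-600\ell_J^2}.$$

(d) If $I,J$ are cells and $\operatorname{dist}(I,J)\le B\ell_J$, then $\ell_J/25\le\ell_I\le25\ell_J$. If $J$ is occupied, every point within $B\ell_J$ of $J$ belongs to a cell.

The implied constants depend only on $B$.

Property (b) limits the number of inputs near a cell. Property (c) prevents an endpoint from splitting a very tight cluster. Together they give the estimate that replaces $\lambda_{\min}(K)$ in our analysis.

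**Lemma 3.3.** Let $J$ be a cell and put $C_0=1202$. For every entire function $u$ and every $a\in\mathbb R^n$,
$$\Big|\sum_{x_i\in J}a_iu(x_i)\Big|\le e^{C_0\ell_J^2}\,\max_{\mathbb D_J}|u|\;(a^\top Ka)^{1/2}.$$

### 3.3 A fast symmetric factor

Fix $\delta\in(0,1/2]$ and construct cells with $L=\log(n/\delta)$. The constants $A$ and $B$ are absolute and are chosen in the Appendix.

For each cell $I$, let $p_I$ be the least power of two that is at least $A\ell_I^2$. Equip $I$ with Fejér's first quadrature rule on $p_I$ nodes $s$, with weights $w_s>0$. For an occupied cell $J$, let $\mathcal N(J)$ be the set of cells within distance $B\ell_J$ of $J$. Define the following truncated expansion of $g(z-s)$:
$$\tilde g_J(z,s)=(2/\pi)^{1/4}e^{-(z-c_J)^2-(s-c_J)^2}\sum_{j<p_J}\frac{\{2(z-c_J)(s-c_J)\}^j}{j!}.\tag{3}$$
The matrix $W$ has one row for each input and one column for each node. For $x_i\in J$, set
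$$W_{is}=\begin{cases}\sqrt{w_s}\,\tilde g_J(x_i,s),& s\text{ is a node of a cell in }\mathcal N(J),\\0,&\text{otherwise.}\end{cases}$$

**Theorem 3.4.** For all distinct inputs, $\operatorname{rel}(WW^\top)\le\delta$. The matrix $W$ has $\mathcal O(n\log(n/\delta))$ columns. Constructing its representation, and multiplying a vector by $W$ or $W^\top$, each take $\mathcal O(n\log^2(n/\delta))$ deterministic operations. The implied constants are absolute.

Since $M\succeq\mathbf I$, ordinary additive accuracy suffices for $M$, and standard tools provide it.

**Lemma 3.5.** In $\mathcal O(n\log^2(n\chi/\delta))$ operations one can represent a symmetric matrix $\tilde M\succeq\mathbf I$ with $\|\tilde M-M\|_F\le\delta$, compute its determinant, and solve a linear system with it.

## 4 Bayesian fast exact GP algorithm

### 4.1 Posterior sampler

#### 4.1.1 Sampling $\mathbf f$

The first algorithm is Matheron's rule (see [14]) with separate approximations of $K$ and $M$.

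> **Algorithm 1** (approximate draw with tolerance $\delta$).
>
> 1. Construct $W$ and $\tilde M$. Write $\tilde K=WW^\top$ and $\tilde G=\tilde KT\tilde M^{-1}$, without forming these matrices.
> 2. Draw independent standard normal vectors $\xi$ and $\zeta$.
> 3. Compute $\tilde\mu_f=\tilde GT\mathbf y$ and $\mathbf w=W\xi-\tilde G(TW\xi+\zeta)$.
> 4. Return $\tilde\mu_f+\mathbf w$.

Its output has law $\mathcal Q=\mathrm N(\tilde\mu_f,\tilde\Sigma_f)$, where
$$\tilde\Sigma_f=(\mathbf I-\tilde GT)\tilde K(\mathbf I-\tilde GT)^\top+\tilde G\tilde G^\top.$$

**Lemma 4.1.** Let $K$ be any positive definite matrix. Let $\tilde K,\tilde M$ be symmetric with $\operatorname{rel}(\tilde K)\le\delta$ and $\|\tilde M-M\|_F\le\delta$. If $\theta=\chi\delta\le1/8$, then
$$\|\Sigma_f^{-1/2}\tilde\Sigma_f\Sigma_f^{-1/2}-\mathbf I\|_F\le3\theta,\qquad\|\Sigma_f^{-1/2}(\tilde\mu_f-\mu_f)\|\le2\theta\|T\mathbf y\|.$$
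Both $\mathcal D_{KL}(\mathcal P\|\mathcal Q)$ and $\mathcal D_{KL}(\mathcal Q\|\mathcal P)$ are at most $8\theta^2(1+\|T\mathbf y\|^2)$.

When $\tau_i\equiv\tau$ and $\tilde M=\tau\tilde K+\mathbf I$, the law $\mathcal Q$ is the one sampled in [1]. Taking $\delta=n\varepsilon\max\{1,\lambda_{\min}(K)^{-1}\}$ then gives a version of (1) that is purely quadratic in $\varepsilon$, for any kernel and input dimension. Such second-order behavior is familiar [10, 12]. The gain in our setting is that Theorem 3.4 supplies a small $\delta$ without reference to $\lambda_{\min}(K)$.

To remove the remaining error we use the classical composition method [21]. A slightly contracted version of $\mathcal Q$ is a mixture component of $\mathcal P$ with weight close to one. The other component is needed so rarely that dense computation is affordable.

> **Algorithm 2** (exact draw).
>
> 1. Set $\eta=1/(12n^3)$, $c=e^{-3n\eta}$ and $\delta=\eta/\{3\chi(1+\|T\mathbf y\|)\}$.
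> 2. With probability $c$, run Algorithm 1 and return $\tilde\mu_f+\sqrt{1-2\eta}\,\mathbf w$. Denote the law of this vector by $\mathcal Q_0$.
> 3. Otherwise return a draw from $(\mathcal P-c\mathcal Q_0)/(1-c)$, using the rejection sampler in Section 6.2.

#### 4.1.2 Hyperparameter updates

Take $\tau_i\equiv\tau$. Consider a Metropolis–Hastings update of $(\sigma_f,\rho,\tau)$ with $\mathbf f$ integrated out, whose prior and proposal densities can be evaluated at unit cost.

**Lemma 4.2.** The accept–reject decision of this update can be made exactly in an expected $\mathcal O(n\Lambda^2)$ operations. Here $\Lambda$ is the larger of its values at the current and proposed parameters.

The Gibbs updates in [1] instead condition on $\mathbf f$, and need $\det K$ and $\mathbf f^\top K^{-1}\mathbf f$. On an interval of moderate length these are also available to relative accuracy, through a factorization of RBF-QR type.

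**Lemma 4.3.** Translate the inputs so that $\sum_ix_i=0$, and suppose $|x_i|\le R\le\sqrt n/14$. For $\delta\in(0,1/2]$ there is a matrix $\tilde K$ with $\operatorname{rel}(\tilde K)\le\delta$ such that $\det\tilde K$ and $\tilde K^{-1}\mathbf f$ can be computed in $\mathcal O(n\log^2n+\{R^2+\log(1/\delta)\}^3)$ operations.

#### 4.1.3 Approximation fidelity

The following is our main result.

**Theorem 4.4.** Consider the squared exponential model with arbitrary distinct inputs $x_1,\dots,x_n\in\mathbb R$, arbitrary $\rho,\sigma_f>0$, precisions $\tau_i\ge0$, and responses $\mathbf y$.

(a) Let $0<\epsilon\le1$. Algorithm 1 with $\delta=\sqrt\epsilon/\{8\chi(1+\|T\mathbf y\|)\}$ uses $\mathcal O(n\{\Lambda+\log(1/\epsilon)\}^2)$ operations, and
$$\max\{\mathcal D_{KL}(\mathcal P\|\mathcal Q),\ \mathcal D_{KL}(\mathcal Q\|\mathcal P)\}\le\epsilon.$$

(b) The output of Algorithm 2 has law exactly $\mathcal P$. Its expected number of operations is $\mathcal O(n\Lambda^2)$.

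All preprocessing is included, and the implied constants are absolute. In particular, an exact draw has expected cost $\mathcal O(n\log^2n)$ whenever $\sigma_f^2\sum_i\tau_i$ and $\sum_i\tau_iy_i^2$ are bounded by a fixed power of $n$.

Following each update in Lemma 4.2 by Algorithm 2 gives a Markov chain that leaves the exact joint posterior of $(\mathbf f,\sigma_f,\rho,\tau)$ invariant.

#### 4.1.4 Additional considerations

Repeated inputs are merged by adding their precisions and taking the precision-weighted mean response. To predict at $N$ new inputs, include them with precision zero. This gives an exact joint draw at expected cost $\mathcal O((n+N)(\Lambda+\log N)^2)$, compared with $\mathcal O(Nn\log n)$ for the pointwise draws in [1].

If the model does contain a nugget $\nu$, append the columns $\sqrt\nu\,\mathbf I$ to $W$, which does not increase the relative error. Then add $\nu T^2$ to $\tilde M$, which only changes the noise variances in the proof of Lemma 3.5. Theorem 4.4 holds with $\chi$ computed from $K+\nu\mathbf I$.

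### 4.2 Higher dimensional inputs

For $d>1$, the model in [1] is $y_i=\beta\prod_{h=1}^df_h(x_{h,i})+e_i$, with independent one-dimensional GP factors. Put $a_i=\beta\prod_{h'\ne h}f_{h'}(x_{h',i})$. The full conditional of $f_h$ has the form in Section 2.1, with precisions $\tau a_i^2$ and responses $y_i/a_i$ when $a_i\neq0$. All $d$ factors can therefore be updated exactly at expected cost $\mathcal O(dn\Lambda^2)$, where $\Lambda$ bounds its values over the $d$ conditionals.

## 5 Discussion

For the squared exponential GP on the line, ill-conditioning of the prior covariance is no obstacle to exact posterior sampling in near-linear arithmetic complexity. It is an obstacle to off-diagonal compression. Our factor escapes Theorem 3.1 because its Vandermonde blocks have high rank and yet can be applied quickly.

These results concern exact arithmetic. The constants are large, fast polynomial algorithms can be unstable in fixed precision, and we report no numerical experiments. KL divergence is sensitive to directions of very small variance, so Theorem 3.1 is compatible with the accurate posterior summaries reported in [1]. Theorem 4.4 does not cover other analytic kernels or the isotropic kernel at scattered inputs in higher dimensions.

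## 6 Appendix

We use two standard facts.

**(F1)** Each of the following takes $\mathcal O(p\log^2p)$ operations for $p\ge2$: expanding a product of $p$ linear factors; evaluating a polynomial of degree at most $p$ at $p$ points; interpolating at $p$ distinct points [22, Chapter 10]; and applying a transposed Vandermonde matrix with dimensions at most $p$ [23].

**(F2)** Fejér's first rule on $p$ nodes has interior nodes and positive weights, and is exact for polynomials of degree less than $p$. It can be constructed in $\mathcal O(p\log p)$ operations [24].

### 6.1 Proofs for the covariance approximation

**Proof of Lemma 3.2.** Sort the inputs. Put $r_0=\sqrt L$, $\gamma=1/16$ and $\kappa=1/(2000B)$. Define
$$S(x,r)=r^{-1/2}\sum_{i=1}^n(r+\kappa|x-x_i|)^{-3/2},\qquad r(x)=\min\{r\ge r_0:S(x,r)\le\gamma\},$$
and write $r_i=r(x_i)$.

*Part 1: the local scale.* The function $S$ decreases in $r$, and $S(x',r+\kappa|x-x'|)\le S(x,r)$. Hence $r(\cdot)$ is $\kappa$-Lipschitz. Since $S(x,r)\le n/r^2$, we have $r(x)\le\max(r_0,4\sqrt n)$. We claim that
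$$\int_{\{x:\,r(x)>r_0\}}r(x)\,dx\le2048\,n/\kappa.\tag{4}$$

Fix $x$ with $r=r(x)>r_0$, so that $S(x,r)=\gamma$. Put $s=r/30$, and call $x_i$ *light* if $r_i\le s$. A light input has $S(x_i,s)\le\gamma$. Thus any interval of length $s/\kappa$ containing a light input contains at most $\gamma s^{1/2}(2s)^{3/2}\le3\gamma s^2$ inputs. Tile both sides of $x$ with intervals of this length. The contribution of the light inputs to $S(x,r)$ is at most
$$6\gamma s^2r^{-1/2}\sum_{j\ge0}(r+js)^{-3/2}\le6\gamma\Big(\frac{s^2}{r^2}+\frac{2s}r\Big)\le\frac\gamma2.$$

The other inputs therefore contribute at least $\gamma/2$. Each has $r<30r_i$, and the Lipschitz property gives $r_i+\kappa|x-x_i|\le2(r+\kappa|x-x_i|)$. Multiplying their contribution by $2r/\gamma$, and using $\sqrt{30}\cdot2^{3/2}<16$, we obtain
$$r(x)\le512\sum_{i=1}^nr_i^{1/2}(r_i+\kappa|x-x_i|)^{-3/2}.$$
Each summand has integral $4/\kappa$ over $\mathbb R$. This proves (4).

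*Part 2: computing the scale.* On either side of $x$, the terms of $S(x,r)$ form a decreasing sequence $v_1\ge v_2\ge\cdots$, which we extend by zeros. Replace each of the two sums by $\sum_{j\ge0}2^jv_{2^j}$. This gives, in $\mathcal O(\log n)$ operations, a number $\hat S$ with $S\le\hat S\le2S$.

Let $\hat r(x)$ be the first of $r_0,2r_0,4r_0,\dots$ at which $\hat S\le\gamma$. Since $S(x,4r)\le S(x,r)/2$,
$$r(x)\le\hat r(x)\le8r(x).$$
Computing $\hat r(x)$ takes $\mathcal O(\log^2n)$ operations.

*Part 3: choosing endpoints.* Given $a\in\mathbb R$, write $\hat r=\hat r(a)$. Let $P$ be the monic polynomial whose roots are the $N$ inputs in $[a+\hat r,a+4\hat r]$. The inequality $S(a,\hat r)\le\gamma$ gives $N\le\hat r^2$.

Let $\operatorname{cut}(a)$ maximize $|P|$ among the $N+1$ Chebyshev extremal points of $[a+2\hat r,a+3\hat r]$. If $N=0$, take $\operatorname{cut}(a)=a+2\hat r$. The maximum is at least $(\hat r/4)^N$. Otherwise the difference between the monic Chebyshev polynomial of this interval and $P$ would have degree less than $N$ and alternate in sign at $N+1$ points.

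The roots of $P$ are within $2\hat r$ of $\operatorname{cut}(a)$, and all other inputs are at distance at least $\hat r$. Hence
$$\prod_{i=1}^n\min\{1,|\operatorname{cut}(a)-x_i|/\hat r\}\ge8^{-N}\ge8^{-\hat r^2}.\tag{5}$$
In particular, $\operatorname{cut}(a)$ is not an input. By (F1), it is found in $\mathcal O(\log^2n+\hat r^2\log^2(2\hat r))$ operations. Also
$$2r(a)\le\operatorname{cut}(a)-a\le24r(a),\qquad \tfrac12r(a)\le r(x)\le2r(a)\ \text{ for }x\in[a,\operatorname{cut}(a)].\tag{6}$$

*Part 4: constructing the cells.* Let $U_i$ be the closed interval with center $x_i$ and radius $100B\hat r(x_i)$, and let $U=\bigcup_iU_i$. Start with $t=-\infty$. While $U$ has a point that is at least $t$, do the following:

1. Let $a$ be the smallest such point.
2. If $a=t$, declare $[a,\operatorname{cut}(a)]$ a cell.
3. Set $t=\operatorname{cut}(a)$.

The intervals $[a,\operatorname{cut}(a)]$ have disjoint interiors and cover $U$. Both endpoints of each cell are values of $\operatorname{cut}$.

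On $U_i$ we have $r(x)\ge(1-800B\kappa)r_i\ge r_i/2$. By (6), only $\mathcal O(B)$ steps start in $U_i$, so there are $\mathcal O(n)$ steps in all.

A step with $r(a)>2r_0$ has its interval inside $\{r>r_0\}$, and the integral of $r$ over that interval is at least $r(a)^2$. By (4), these steps satisfy $\sum r(a)^2=\mathcal O(n)$, and each has $r(a)\le4\sqrt n$. Every other step has $r(a)^2\le4L$. Summing over all steps,
$$\sum r(a)^2=\mathcal O(nL),\qquad\sum r(a)^2\log^2(2r(a))=\mathcal O(n\log^2n+nL\log^2(2L))=\mathcal O(nL^2).$$
Together with (6), this proves (a) and the cost bound.

*Part 5: properties (b)–(d).* Let $J=[a,\operatorname{cut}(a)]$ be a cell of length $\ell$. By (6), $\ell/24\le r(a)\le\ell/2$. Since $\kappa(B+1)\le1/1000$,
$$\ell/25\le r(x)\le\ell\qquad\text{whenever }\operatorname{dist}(x,J)\le B\ell.\tag{7}$$
The sum in (b) is at most $S(c_J,\ell)$, which is at most $\gamma$ by (7).

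For (c), write the endpoint as $t=\operatorname{cut}(a')$. By (6) and (7), $\ell/50\le\hat r(a')\le16\ell$. By (b), the product in (c) has at most $\ell^2/4$ factors. By (5), it is therefore at least $50^{-\ell^2/4}8^{-256\ell^2}\ge e^{-600\ell^2}$.

For the first statement in (d), apply (7) to both cells at a point of $I$ within $B\ell$ of $J$.

For the second, consider a step whose interval is not a cell. Its starting point $a'$ is the left endpoint of a component of $U$, so $|a'-x_i|\ge100Br_i$ for all $i$. If $a'<x_i$, then
$$x_i-\operatorname{cut}(a')\ge(1-24\kappa)(x_i-a')-24r_i>50Br_i.$$
Hence cells cover $[x_i-50Br_i,x_i+50Br_i]$. If $x_i\in J$, every point within $B\ell$ of $J$ is within $(B+1)\ell\le50Br_i$ of $x_i$. This proves (d). Finally, (5) shows that each input is interior to its cell. ∎

**Proof of Lemma 3.3.** The kernel is translation invariant, so assume $c_J=0$. Write $\ell=\ell_J$, and normalize so that $\max_{\mathbb D_J}|u|\le1$. Call $x_i$ *near* if $|x_i|\le\ell$, and *far* otherwise. By property (b), there are at most $\ell^2/4$ near inputs, and $\sum_{\rm far}x_i^{-2}\le1/4$. Define
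$$\Pi(z)=\prod_{\rm near}\frac{z-x_i}{\ell}\ \prod_{\rm far}\Big(1-\frac z{x_i}\Big)e^{z/x_i}.$$
Its zeros are exactly the inputs, and they are simple.

For complex $v$ we have $|1-v|^2\le\exp(-2\operatorname{Re}v+|v|^2)$, so $|(1-v)e^v|\le e^{|v|^2/2}$. Therefore
$$|\Pi(z)|\le(1+|z|/\ell)^{\ell^2/4}e^{|z|^2/8}\le e^{\ell^2/8+|z|^2/4}.\tag{8}$$

For $|v|\le1/2$ we have $|\log(1-v)+v|\le|v|^2$. On the circle $|w|=\ell/2$, the far product thus has modulus at least $e^{-\ell^2/16}$. The distance from a real point to this circle equals its distance to the nearer endpoint of $J$. Applying property (c) at both endpoints gives
$$|\Pi(w)|\ge e^{-1200\ell^2-\ell^2/16}\qquad(|w|=\ell/2).\tag{9}$$

Consider the entire function
$$F(z)=\sum_{x_i\in J}u(x_i)e^{x_i^2/2}\frac{\Pi(z)}{\Pi'(x_i)(z-x_i)}.$$
The value $e^{-x_i^2/2}F(x_i)$ equals $u(x_i)$ for $x_i\in J$ and zero at every other input. For $|z|\ge\ell$, the residue theorem gives
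$$F(z)=\frac{\Pi(z)}{2\pi \mathrm i}\oint_{|w|=\ell/2}\frac{u(w)e^{w^2/2}}{\Pi(w)(z-w)}\,dw.$$
Here $|z-w|\ge\ell/2$. Using (8) and (9) for $|z|\ge\ell$, and the maximum principle for $|z|\le\ell$, we get
$$|F(z)|\le e^{1201\ell^2+|z|^2/4}\qquad(z\in\mathbb C).$$

Write $F(z)=\sum_jF_jz^j/\sqrt{j!}$. Integration in polar coordinates gives
$$\sum_j|F_j|^2=\frac1\pi\int_{\mathbb C}|F(z)|^2e^{-|z|^2}\,d^2z\le2e^{2402\ell^2}\le e^{2C_0\ell^2}.$$
Finally,
$$\sum_{x_i\in J}a_iu(x_i)=\sum_jF_j\sum_{i=1}^na_i\phi_j(x_i).$$
By (2), $\sum_j\{\sum_ia_i\phi_j(x_i)\}^2=a^\top Ka$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 3.4.** Fix occupied cells $J,J'$, possibly equal, with $\ell=\ell_J\ge\ell_{J'}$. Let $\Omega$ be the union of the cells in $\mathcal N(J)\cap\mathcal N(J')$. By property (d), its total length satisfies $|\Omega|\le(2B+51)\ell$.

For $x_i\in J$ and $x_j\in J'$, the entry $(WW^\top)_{ij}$ is the value at $(x_i,x_j)$ of the entire function
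$$\tilde k_{JJ'}(z,z')=\sum_sw_s\,\tilde g_J(z,s)\tilde g_{J'}(z',s),$$
where $s$ runs over the nodes in $\Omega$. Fix $z\in\mathbb D_J$ and $z'\in\mathbb D_{J'}$, and put $\psi(s)=g(z-s)g(z'-s)$. By (2),
$$k-\tilde k_{JJ'}=\underbrace{\int_{\mathbb R\setminus\Omega}\psi}_{\text{(i)}}+\underbrace{\int_\Omega\psi-\sum_sw_s\psi(s)}_{\text{(ii)}}+\underbrace{\sum_sw_s\{\psi(s)-\tilde g_J(z,s)\tilde g_{J'}(z',s)\}}_{\text{(iii)}}.$$
We bound the three terms using $|g(v)|\le\exp\{(\operatorname{Im}v)^2-(\operatorname{Re}v)^2\}$.

*Part 1: omitted cells.* Every real $s\notin\Omega$ is at distance at least $B\ell/25$ from one of $J,J'$. Suppose otherwise. Then $\operatorname{dist}(J,J')\le B\ell$, so $\ell_{J'}\ge\ell/25$ by (d). Thus $s$ is within $B\ell_J$ of $J$ and within $B\ell_{J'}$ of $J'$. By (d) it lies in a cell, and that cell belongs to both neighborhoods, a contradiction.

For real $s$, we have $|\psi(s)|\le\exp\{\ell^2/2-\operatorname{dist}(s,J)^2-\operatorname{dist}(s,J')^2\}$. Hence
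$$|\text{(i)}|\le e^{\ell^2/2-B^2\ell^2/1250}\int_{\mathbb R} e^{-\operatorname{dist}(s,J)^2/2}ds\le(\ell+3)\,e^{\ell^2/2-B^2\ell^2/1250}.$$

*Part 2: quadrature.* Let $I$ be a cell in $\Omega$. On the disc $|s-c_I|\le\ell_I$, both $z-s$ and $z'-s$ have imaginary part at most $26\ell$ in modulus. So $|\psi|\le e^{1352\ell^2}$ there. By Cauchy's estimate, the Taylor polynomial of $\psi$ at $c_I$ of degree $p_I-1$ has error at most $2^{1-p_I}e^{1352\ell^2}$ on $I$. Using (F2) and $p_I\ge A\ell^2/625$,
$$|\text{(ii)}|\le4|\Omega|\,e^{1352\ell^2}\,2^{-A\ell^2/625}.$$

*Part 3: truncated expansions.* We may assume $\Omega$ is nonempty. Then $\ell_{J'}\ge\ell/625$ by (d). For $s\in\Omega$, the number $v=2(z-c_J)(s-c_J)$ satisfies $|v|\le(B+26)\ell_J^2$, and likewise for $J'$. Also $|\sum_{j\ge p}v^j/j!|\le2^{-p}e^{2|v|}$. So each of $\tilde g_J,\tilde g_{J'}$ differs from the corresponding value of $g$ by at most
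$$\omega=e^{(2B+53)\ell^2}\,2^{-A\ell^2/625^2}.$$
It follows that $|\text{(iii)}|\le|\Omega|\,\omega\,(2e^{\ell^2/4}+\omega)$.

*Part 4: relative error.* The constant $C_0$ does not depend on $A$ or $B$. Choose first $B$ and then $A$ so that each of the three bounds is at most $\frac13e^{-2(C_0+1)\ell^2}$ for all $\ell\ge2$. Then, for every pair of occupied cells,
$$\max_{\mathbb D_J\times\mathbb D_{J'}}|k-\tilde k_{JJ'}|\le e^{-(C_0+1)(\ell_J^2+\ell_{J'}^2)}.$$
Apply Lemma 3.3 in $z'$ for each fixed $z\in\mathbb D_J$, and then in $z$. This yields
$$\Big|\sum_{x_i\in J}\sum_{x_j\in J'}a_ia_j(K-WW^\top)_{ij}\Big|\le e^{-\ell_J^2-\ell_{J'}^2}\,a^\top Ka\le e^{-8L}a^\top Ka.$$
There are at most $n^2$ pairs of occupied cells. Summing over them, and passing from the spectral norm to the Frobenius norm, gives $\operatorname{rel}(WW^\top)\le n^{5/2}e^{-8L}\le\delta$.

*Part 5: cost.* By (b), an occupied cell $J$ contains at most $\ell_J^2/4$ inputs. By (d), $\mathcal N(J)$ consists of $\mathcal O(1)$ consecutive cells with $\mathcal O(\ell_J^2)$ nodes in total. By (3), the corresponding block of $W$ equals $D_1V_1D_2V_2^\top D_3$. Here the $D$'s are diagonal, and $V_1,V_2$ are Vandermonde matrices in the numbers $x_i-c_J$ and $s-c_J$.

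All dimensions are $\mathcal O(\ell_J^2)$. By (F1), the block and its transpose can be applied in $\mathcal O(\ell_J^2\log^2\ell_J)$ operations. Property (a) and (F2) now give the stated costs and the number of columns. ∎

**Proof of Lemma 3.5.** Put $h=\{\log(7\chi/\delta)\}^{-1/2}\le1$. Split the sorted inputs into groups at gaps longer than $2/h$. Give each group a lattice of spacing $h$ through its first input. For $x_i,x_j$ in the same group, set
$$\hat K_{ij}=h\sum_sg(x_i-s)g(x_j-s),$$
where $s$ runs over the lattice points within $1/h$ of both inputs. Between groups set $\hat K_{ij}=0$, which has error at most $e^{-2/h^2}$.

By Poisson summation, the sum over the whole lattice differs from $K_{ij}$ by at most $2\sum_{m\ge1}e^{-\pi^2m^2/(2h^2)}\le e^{-1/h^2}$. The omitted terms total at most $2(\sqrt\pi+h)e^{-1/h^2}$. Thus every entry has error at most $7e^{-1/h^2}=\delta/\chi$. The matrix $\tilde M=\mathbf I+T\hat KT$ satisfies $\|\tilde M-M\|_F\le(\sum_i\tau_i)\delta/\chi\le\delta$.

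Within a group, $\tilde M$ is the covariance matrix of the variables
$$\zeta_i+\sqrt{\tau_ih}\sum_{|s-x_i|\le1/h}g(x_i-s)\xi_s,$$
where all $\zeta_i,\xi_s$ are independent standard normals. This is a state space model whose state consists of the $\mathcal O(h^{-2})$ variables $\xi_s$ in the current window. Moving to the next input deletes some coordinates and appends independent ones. Each observation gives a rank-one covariance update.

The Kalman filter therefore costs $\mathcal O(nh^{-4})$, and the product of its innovation variances is $\det\tilde M$. Its map from observations to standardized innovations is $C^{-1}$, where $\tilde M=CC^\top$ is the Cholesky factorization. Transposing its linear steps in reverse order applies $C^{-\top}$ at the same cost. ∎

### 6.2 Proofs for the samplers

**Proof of Lemma 4.1.** Define
$$\Delta=K^{-1/2}\tilde KK^{-1/2}-\mathbf I,\quad\Psi=TK^{1/2},\quad H=\Psi^\top M^{-1},\quad\tilde H=(\mathbf I+\Delta)\Psi^\top\tilde M^{-1}.$$
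Then $M=\mathbf I+\Psi\Psi^\top$ and $\tilde G=K^{1/2}\tilde H$. We have $\|\Psi\|_2^2\le\chi$, $\|H\|_2\le1/2$ and $\|\tilde M^{-1}\|_2\le2$. The identity
$$\Psi^\top\tilde M^{-1}=H+H(M-\tilde M)\tilde M^{-1}$$
shows that $\|\Psi^\top\tilde M^{-1}\|_2\le1$. It also shows that $E=\tilde H-H$ has $\|E\|_F\le2\delta$.

Let $\Sigma_0=K^{-1/2}\Sigma_fK^{-1/2}=\mathbf I-H\Psi=(\mathbf I+\Psi^\top\Psi)^{-1}$. Then
$$\chi^{-1}\mathbf I\preceq\Sigma_0\preceq\mathbf I.\tag{10}$$
Completing the square gives $(\mathbf I-\tilde H\Psi)(\mathbf I-\tilde H\Psi)^\top+\tilde H\tilde H^\top=\Sigma_0+EME^\top$. Hence
$$K^{-1/2}(\tilde\Sigma_f-\Sigma_f)K^{-1/2}=EME^\top+(\Sigma_0-E\Psi)\Delta(\Sigma_0-E\Psi)^\top.$$
After multiplication on both sides by $\Sigma_0^{-1/2}$, the right side has Frobenius norm at most $4\theta^2+\delta(1+2\theta)^2\le3\theta$.

For the means, $\tilde\mu_f-\mu_f=K^{1/2}ET\mathbf y$ and $\|\Sigma_0^{-1/2}ET\mathbf y\|\le2\theta\|T\mathbf y\|$. The matrices $\Sigma_0^{-1/2}K^{-1/2}$ and $\Sigma_f^{-1/2}$ differ by an orthogonal factor on the left, so both norm bounds follow.

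In these coordinates, after centering, $\mathcal P=\mathrm N(0,\mathbf I)$ and $\mathcal Q=\mathrm N(b,\mathbf I+Z)$. The eigenvalues $z$ of $Z$ satisfy $|z|\le3/8$. The eigenvalue terms in the two Gaussian divergence formulas are $\log(1+z)-z/(1+z)$ and $z-\log(1+z)$. Both are nonnegative, and their sum is $z^2/(1+z)\le\frac85z^2$. Each divergence is therefore at most
$$\tfrac45(\|Z\|_F^2+\|b\|^2)\le8\theta^2(1+\|T\mathbf y\|^2).\qquad∎$$

**Proof of Lemma 4.2.** Apart from explicit terms, the log-likelihood is $-\frac12\log\det M-\frac12(T\mathbf y)^\top M^{-1}T\mathbf y$. Replacing $M$ by the matrix of Lemma 3.5 changes it by at most $\delta(n+\|T\mathbf y\|^2)$. At each of the two parameter values, choose $\delta$ so that this error is at most $n^{-2}$.

Compare the approximate log acceptance ratio with the logarithm of a uniform variate. If they differ by more than $2n^{-2}$, the exact decision is determined. Otherwise compute the exact ratio in $\mathcal O(n^3)$ operations. The logarithm of a uniform variate has density at most one, so this second case has probability at most $4n^{-2}$. ∎

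**Proof of Theorem 4.4.** Statement (a) follows from Theorem 3.4 and Lemmas 3.5 and 4.1. We prove (b).

*Part 1: the mixture.* Use affine coordinates in which $\mathcal P=\mathrm N(0,\mathbf I)$, and write $\mathcal Q_0=\mathrm N(b,V)$. By Lemma 4.1 and the contraction in Step 2,
$$\|b\|\le\eta,\qquad(1-3\eta)\mathbf I\preceq V\preceq(1-\eta)\mathbf I.$$
The logarithm of $d\mathcal Q_0/d\mathcal P$ is
$$\lambda(z)=-\tfrac12\log\det V+\tfrac12\|z\|^2-\tfrac12(z-b)^\top V^{-1}(z-b).$$
Since $\eta\le1/12$, its first term lies in $[0,2n\eta]$. The inequality $\|z\|^2\le\|z-b\|^2/(1-\eta)+\|b\|^2/\eta$ gives
$$\lambda(z)\le2n\eta+\eta/2\le3n\eta.$$
In the other direction, $V^{-1}\preceq(1+4\eta)\mathbf I$ and $\|z-b\|^2\le(1+\eta)(\|z\|^2+\eta)$. These give $-\lambda(z)\le3\eta\|z\|^2+\eta$. As $c=e^{-3n\eta}$, we conclude that
$$0\le1-ce^{\lambda(z)}\le3n\eta-\lambda(z)\le4\eta(n+\|z\|^2).\tag{11}$$
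In particular, $(\mathcal P-c\mathcal Q_0)/(1-c)$ is a probability measure. Algorithm 2 has law $\mathcal P$ provided Step 3 samples this measure.

*Part 2: the rejection sampler.* Let $\varphi$ be the standard normal density on $\mathbb R^n$. Propose $z$ from the density $\varphi(z)(n+\|z\|^2)/(2n)$. This is an equal mixture of two laws. The first is standard normal. The second has a uniform direction and an independent squared length distributed as the sum of $n+2$ squared standard normals.

Accept the proposal with probability
$$\frac{1-ce^{\lambda(z)}}{4\eta(n+\|z\|^2)},$$
which lies in $[0,1]$ by (11). The accepted vector has density proportional to $\varphi(z)(1-ce^{\lambda(z)})$, as required. We then transform it back to the original coordinates. Each trial succeeds with probability $(1-c)/(8n\eta)\ge1/4$.

*Part 3: cost.* Step 2 costs $\mathcal O(n\Lambda^2)$, because $\log(1/\delta)=\mathcal O(\Lambda)$. If Step 3 is reached, form $\tilde K$ and $\tilde M^{-1}$ column by column in $\mathcal O(n^2\Lambda^2)$ operations. The change of coordinates, $b$, $V^{-1}$ and $\det V$ then take $\mathcal O(n^3)$ operations by Cholesky factorization. Each trial takes $\mathcal O(n^2)$.

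Step 3 is reached with probability $1-c\le1/(4n^2)$. Its contribution to the expected cost is therefore $\mathcal O(n+\Lambda^2)$. ∎

### 6.3 Proofs for inputs in a bounded interval

Both remaining proofs use the following estimate.

**Lemma 6.1.** Let $x_1,\dots,x_m\in[-R,R]$ be distinct, with mean $\bar x$, and suppose $14R\le\sqrt m$. For $l\ge m$, the identity $\phi_l=\sum_{j<m}b_{jl}\phi_j$ holds at these points, where
$$b_{jl}=\sqrt{j!/l!}\sum_{v=0}^{m-j-1}(-1)^ve_vh_{l-j-v}.\tag{12}$$
Here $e_v$ and $h_v$ are the elementary and complete homogeneous symmetric polynomials of the points. Moreover,
$$|b_{jl}|\le2^{-(l-j)}\exp(14\sqrt m\,|\bar x|+98R^2).$$

**Proof.** Let $P(z)=\prod_i(z-x_i)=\sum_v(-1)^ve_vz^{m-v}$. For large $|z|$, we have $z^l/P(z)=\sum_{u\ge0}h_uz^{l-m-u}$. The remainder of $z^l$ modulo $P$ is therefore $P(z)\sum_{u>l-m}h_uz^{l-m-u}$. Its coefficient of $z^j$ is the sum in (12), which proves the identity.

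On the circle $|w|=7/\sqrt m$ we have $|x_iw|\le1/2$, and so
$$\Big|\prod_i(1-x_iw)\Big|^{\pm1}\le\exp(7\sqrt m\,|\bar x|+49R^2).$$
By Cauchy's estimate, $|e_v|$ and $|h_v|$ are at most $(\sqrt m/7)^v$ times this bound.

Put $d=l-j$. The sum in (12) has at most $d$ terms, and $l!/j!\ge(l!)^{d/l}\ge(m/e)^d$. The result follows from $d(\sqrt e/7)^d\le d4^{-d}\le2^{-d}$. ∎

**Proof of Theorem 3.1.** Put $m=n/2$, $p=m-q$ and $\Gamma=e^{15R\sqrt n}$. Lemma 6.1 applies to each half. Since $98R^2\le7R\sqrt m$ and $21\sqrt m\le15\sqrt n$, it gives $|b_{jl}|\le\Gamma2^{-(l-j)}$.

For $t=1,2$, interpolate the values of $\mathbf f$ on half $t$ by a combination of $\phi_0,\dots,\phi_{m-1}$. Let $\alpha_t\in\mathbb R^p$ hold the first $p$ coefficients. This vector is a linear function of the values on that half. Under the prior we may write $f=\sum_j\xi_j\phi_j$ with independent standard normal $\xi_j$. Then
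$$\alpha_t=(\xi_0,\dots,\xi_{p-1})^\top+E_t\xi,\qquad\|E_t\|_2^2\le\Gamma^2\sum_{j<p}\sum_{l\ge m}4^{-(l-j)}\le\Gamma^24^{-q}.$$
The assumption on $q$ gives $2^q\ge16\chi\Gamma^2$. In particular, $\|E_t\|_2\le1/2$.

Under $\mathcal Q$, the cross-covariance of $\alpha_1$ and $\alpha_2$ has rank at most $p-q$. Choose a $p\times q$ matrix $V$ with orthonormal columns in its left null space, and put $u_t=V^\top\alpha_t$. Then $u_1$ and $u_2$ are independent under $\mathcal Q$.

By (10), $K/\chi\preceq\Sigma_f\preceq K$. Hence, under $\mathcal P$,
$$\operatorname{Cov}(u_1)\succeq\frac1{4\chi}\mathbf I,\qquad\operatorname{Cov}(u_1\mid u_2)\preceq\operatorname{Cov}(u_1-u_2)\preceq4\Gamma^24^{-q}\,\mathbf I.$$
Passing to the laws of $(u_1,u_2)$ cannot increase KL divergence. The divergence from a joint law to any product law is at least its mutual information. Therefore
$$\mathcal D_{KL}(\mathcal P\|\mathcal Q)\ge\frac12\log\frac{\det\operatorname{Cov}(u_1)}{\det\operatorname{Cov}(u_1\mid u_2)}\ge\frac q2\log\frac{4^q}{16\chi\Gamma^2}\ge\frac{q^2\log2}2\ge\frac{q^2}3.\qquad∎$$

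**Proof of Lemma 4.3.** Apply Lemma 6.1 with $m=n$ and $\bar x=0$. It gives
$$K=\Phi(\mathbf I+VV^\top)\Phi^\top,\qquad\Phi=[\phi_j(x_i)]_{i\le n,\,j<n},\qquad V=[b_{jl}]_{j<n\le l}.$$
Obtain $V_q$ from $V$ by keeping only the entries with $l-j\le q$. These lie in a block with at most $q$ rows and $q$ columns. Set $\tilde K=\Phi(\mathbf I+V_qV_q^\top)\Phi^\top$.

At most $d$ entries of $V$ have $l-j=d$. Thus $\|V\|_F^2\le e^{196R^2}$ and $\|V-V_q\|_F^2\le2^{-q}e^{196R^2}$. Since $\mathbf I+VV^\top\succeq\mathbf I$,
$$\operatorname{rel}(\tilde K)\le\|VV^\top-V_qV_q^\top\|_F\le2^{1-q/2}e^{196R^2}.$$
This is at most $\delta$ for some $q=\mathcal O(R^2+\log(1/\delta))$.

The coefficients $e_v$ come from expanding $P(z)=\prod_i(z-x_i)$, and $h_0,\dots,h_q$ come from power series inversion. Forming the block by (12) and factoring $\mathbf I+V_qV_q^\top$ then take $\mathcal O(q^3)$ operations. The matrix $\Phi$ is a diagonally scaled Vandermonde matrix, so $\Phi^{-1}$ is applied by fast interpolation and $\Phi^{-\top}$ by the transposed algorithm [23]. Finally,
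$$(\det\Phi)^2=\prod_{i=1}^ne^{-x_i^2}|P'(x_i)|\Big/\prod_{j<n}j!,$$
which needs one multipoint evaluation. By (F1), the total cost is $\mathcal O(n\log^2n+q^3)$. ∎
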